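# Near-Optimal Mixing Times for Advanced HMC on Diffusion Pathspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for diffusion models calls for samplers whose cost is insensitive to the mesh and grows slowly with the length of the path. Beskos, Kalogeropoulos and Pazos proved that the Hilbert-space, or *advanced*, version of Hybrid Monte-Carlo (HMC) leaves its target invariant. We strengthen invariance to an explicit, mesh-free bound in total variation for the Metropolis-adjusted algorithm with a random number of leapfrog steps. The regularity hypotheses need only hold with high probability, and involve neither convexity nor global Lipschitz bounds. For a class of nonlinear bridges of length $\ell$, including double-well diffusions observed with error, the cost from a warm start is $\ell$ gradient evaluations up to logarithmic factors. The exponent is optimal, and the advanced random-walk and Langevin samplers need at least order $\ell^2$ iterations at every step-size. With the original deterministic tuning, HMC needs at least order $\ell^3$ evaluations even for the Ornstein–Uhlenbeck bridge.

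## 1. Introduction

Many posterior distributions on spaces of paths have the form
$$\frac{d\Pi}{d\Pi_0}(x)\propto\exp\{-\Phi(x)\},\qquad \Pi_0=N(0,\mathcal C).\tag{1}$$
Random-walk Metropolis (RWM), the Metropolis-adjusted Langevin algorithm (MALA) and HMC all have advanced versions that exploit the Gaussian law and remain meaningful in infinite dimensions. Advanced HMC was introduced in [5] under Lipschitz conditions. The main theorem of Beskos, Kalogeropoulos and Pazos [4, Theorem 3.1] shows that it preserves $\Pi$ as soon as $\mathcal C D\Phi(x)$ lies almost surely in the Cameron–Martin space. More general forces are treated in [13].

Invariance gives no information about speed. For the Ornstein–Uhlenbeck (OU) bridge of length $\ell$, acceptance probabilities are studied in [4], and mixing times $\mathcal O(\ell)$ for HMC and $\mathcal O(\ell^2)$ for RWM and MALA are inferred informally.

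Mesh-free convergence bounds are known for RWM [15] and, under convexity, for MALA [11]. For HMC they were obtained in [7, 14] with the exact Hamiltonian flow and a globally Lipschitz force, and in [20] for the adjusted algorithm under a condition akin to strong convexity. The adjusted non-convex case is left open in [7]. In finite dimensions, the speed-up from random integration times was proved for exact flows in [17], and for adjusted HMC on Gaussian targets in [2]. Recently Bou-Rabee [6] proved it for adjusted HMC on strongly log-concave targets with Lipschitz Hessian; see [19] for a related kinetic Langevin sampler. The bounds of [2, 6, 19] grow with the dimension, so they do not survive mesh refinement.

Our first contribution, Theorem 3.1, is a quantitative form of the theorem of [4]. It bounds the distance to equilibrium in any dimension $N\le\infty$. The cost is essentially linear in a frequency scale $\omega$ of the dynamics. The hypotheses are stronger than the condition of [4], which contains no quantitative information, but they remain probabilistic.

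Our second contribution concerns long paths. For nonlinear, non-convex bridges we prove the following bounds on the cost from a warm start:
$$\text{RWM and MALA: }\ \ge c\,\ell^2,\qquad\qquad \text{randomised HMC: }\ \le C\,\ell\,(\log\ell)^C .$$
Thus the comparison anticipated in [4] for a linear model holds, up to logarithms, for a broad nonlinear class. We also show that it fails for the deterministic tuning of [4], because of resonance. Randomisation as a cure for resonance goes back to [18], and related lower bounds appear in [16].

### 1.1. Methods

Our step-size is within logarithmic factors of the stability limit, and we make no comparison with the exact flow. The energy error is controlled by a high-order difference formula along the numerical trajectory. This adapts the discrete averaging of Gelfreich and Vieiro [12], including their use of a complex step-size; see also [23].

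We then test the discrete dynamics against the solution of a resolvent equation. This device and the accompanying Bochner estimate come from hypocoercivity [10, 17]. The outcome is a weak Poincaré inequality in the sense of [1, 21]. For bridges, we combine stochastic localisation [9] with correlation inequalities, in the spirit of [3]. Length-uniform functional inequalities on a fixed one-dimensional lattice are classical [25].

Section 2 fixes notation, Section 3 proves the general theorem, and Section 4 treats diffusions. Section 5 lists limitations and open problems. The longer calculations are in the Appendix.

## 2. Gaussian Measures and the Splitting Integrator

The coefficients of $x\sim\Pi_0$ in an orthonormal basis of the Cameron–Martin space are iid $N(0,1)$. We identify $x$ with this sequence in $\mathbb R^N$, $N\le\infty$, so the $\ell^2$-norm $|\cdot|$ is the Cameron–Martin norm. Let $g(x)$ represent $\mathcal CD\Phi(x)$. For $N<\infty$ it equals $\nabla\Phi(x)$. We always assume that $\Phi$ is finite a.s. and, as in [4], that $|g|<\infty$ a.s. Put $Q_0=\Pi_0\otimes\Pi_0$ and $Q=\Pi\otimes\Pi_0$.

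For a step-size $h>0$ let $\theta=2\arctan(h/2)$, which is the angle $h^*$ of [4]. The leapfrog step is $\Psi=\Xi\circ R_\theta\circ\Xi$, where
$$\Xi(x,v)=\big(x,\,v-\tfrac h2g(x)\big),\qquad R_t(x,v)=(x\cos t+v\sin t,\,-x\sin t+v\cos t).$$
For $z=(x,v)$ and $n\in\mathbb Z$, write $z_n=(x_n,v_n)=\Psi^nz$, $\Phi_n=\Phi(x_n)$ and $g_n=g(x_n)$. The energy error is
$$\Delta H_n=\Phi_n-\Phi_0+\tfrac{h^2}8\big(|g_0|^2-|g_n|^2\big)-h\sum_{i=0}^{n}{}''\langle g_i,v_i\rangle ,\tag{2}$$
where the double prime halves the two end terms. If $N<\infty$, then $\Delta H_n=H(z_n)-H(z_0)$, with $H=U(x)+\frac12|v|^2$ and $U=\Phi+\frac12|x|^2$. In that case $\Xi$ and $R_t$ preserve volume.

Let $P_n$ be the kernel that draws $v\sim\Pi_0$ and accepts $x_n$ with probability $a_n=1\wedge e^{-\Delta H_n}$. It preserves $\Pi$ [4], and is $\Pi$-reversible [13].

With $b=2-2\cos\theta=h\sin\theta$, the positions satisfy
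$$x_{j+1}-2x_j+x_{j-1}=-b(x_j+g_j),\qquad x_1-x_{-1}=2v\sin\theta.\tag{3}$$
Hence $x_j=x\cos j\theta+v\sin j\theta+w_j$, where $w_0=0$ and, for $j\ge1$,
$$w_{\pm j}=-b\sum_{l=0}^{j-1}{}'(j-l)(w_{\pm l}+g_{\pm l})=-h\sum_{l=0}^{j-1}{}'\sin\big((j-l)\theta\big)\,g_{\pm l}.\tag{4}$$
The single prime halves the term $l=0$.

## 3. Convergence of Advanced HMC on Hilbert Space

In this section $c,C$ are positive absolute constants, $\mathrm E$ is expectation under $Q$, and $\|\cdot\|$ applied to a function is the $L^2(Q)$-norm. Functions of $x$ are also regarded as functions of $(x,v)$.

Fix $1\le\tau\le\omega$, $0\le K\le\omega^2$, $\delta\in(0,1)$ and an integer $k\ge2$. For $N<\infty$ and $z=(x,v)$, define
$$\Phi_z(\xi)=\Phi(x\cos t+v\sin t+w),\qquad \xi=(t,w)\in\mathbb R\times\mathbb R^N .$$
Call $z$ *good* if, throughout the Euclidean ball $\mathbb B=\{|\xi|\le1/\omega\}$,
$$|D^j\Phi_z|_{\rm op}\le\omega^j\ \ (1\le j<k),\qquad |D^k\Phi_z|_{\rm op}\le\omega^{k-1}/\tau,\qquad \mathrm{Id}+D_w^2\Phi_z\ge-K\,\mathrm{Id}.\tag{5}$$

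**Assumption 3.1.** *If $N<\infty$, then $\Phi\in C^k$, the good points have $Q$-probability at least $1-\delta$, and every bounded Lipschitz function $u$ satisfies*
$$\operatorname{Var}_\Pi u\le\tau^2\,\mathrm E|\nabla u|^2+\delta\|u\|_\infty^2.\tag{6}$$
*If $N=\infty$, there are functions $\Phi^{d}$ of the first $d$ coordinates, along a sequence $d\to\infty$, that satisfy these conditions with the same parameters. Moreover, $e^{-\Phi^{d}}\to e^{-\Phi}$ in $L^1(\Pi_0)$ and $|\nabla\Phi^{d}-g|\to0$ in $\Pi_0$-probability.*

**Remark 3.1.** Condition (5) probes $\Phi$ only along rotations and Cameron–Martin shifts near a typical point. It does not ask for continuity in a path norm.

### 3.1. The Algorithm

Set $\Gamma=(1+K\tau^2)^{1/2}$ and
$$\theta=\frac{a}{\omega\,\Gamma\log^2(e\omega)},\qquad J=\lceil A\tau/\theta\rceil,\tag{7}$$
where the absolute constants $a\in(0,1)$ and $A\ge1$ are chosen below.

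> (i) With probability $1/2$, stay at the current position $x$.
>
> (ii) Otherwise draw $I$ uniformly from $\{1,\dots,J\}$, and draw $v\sim\Pi_0$.
>
> (iii) Move to $x_I$ with probability $a_I(x,v)$, and stay at $x$ if the move is rejected.
>
> *Table 1: one iteration of randomised advanced HMC.*

The kernel and its Dirichlet form are
$$P=\tfrac12\mathrm{Id}+\frac1{2J}\sum_{n=1}^JP_n,\qquad \mathcal E(f)=\mathrm E[f(f-Pf)]=\frac1{4J}\sum_{n=1}^J\mathrm E\big[a_n(f\circ\Psi^n-f)^2\big].$$
Propositions 3.1–3.4 concern $N<\infty$, under Assumption 3.1.

### 3.2. Energy Error along Long Trajectories

**Proposition 3.1.** *Let $m\ge1$ be an integer, and let $\theta>0$ be any angle with $\eta:=m^2\theta\omega\le c$. If $z_0,\dots,z_n$ are good, then*
$$|\Delta H_n|\le C\big\{(1+n\theta/\tau)\,\eta+n4^{-m}\big\}.$$

*Proof.* See the Appendix. ∎

Let $\mathcal A$ be the event that $z_0,\dots,z_J$ are all good. We interpolate between leapfrog steps by the volume-preserving bijections
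$$Z_{n,t}=R_t\circ\Xi^{\operatorname{sgn}t}\circ\Psi^n,\qquad 0\le n\le J,\quad|t|\le\theta .$$
The position of $Z_{n,\pm\theta}z$ is $x_{n\pm1}$.

**Proposition 3.2.** *Given $A\ge1$ and $\gamma\in(0,1]$, there is $a=a(A,\gamma)\le\gamma/4$ for which the following hold, with $C$ independent of $A$ and $\gamma$.*

*(i) $Q(\mathcal A^c)\le CJ\delta$, and $|H\circ Z_{n,t}-H|\le\gamma/\Gamma$ on $\mathcal A$.*

*(ii) Let $Z$ be a composition of at most three of the maps $\Xi^{\pm1}$, $R_t$, $\Psi^{\pm n}$, with $|t|\le\theta$ and $0\le n\le J$. Then $\mathrm E[F\circ Z]\le C(\mathrm EF+J\delta)$ whenever $0\le F\le4$.*

*Proof.* Take $m=\lceil\log_2J\rceil$. Then $J4^{-m}\le1/J\le\eta$ and $J\theta/\tau\le2A$. Since $\Gamma\le2\omega^2$, we have
$$J\le CA\omega^5/a,\qquad \eta\Gamma\le Ca\log^2(eA/a).\tag{8}$$
For small $a$, Proposition 3.1 gives $|\Delta H_n|\le CA\eta$ whenever $n\le J$ and $z_0,\dots,z_n$ are good.

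Starting from a good point $z$, each of $\Xi^{\pm1}$, $R_t$, $R_t\circ\Xi^{\pm1}$ and $\Psi$ changes $H$ by at most $C\theta\omega$. Indeed, the positions involved correspond to points $\xi\in\mathbb B$ with $|\xi|\le2\theta$, so $\Phi$ changes by at most $2\theta\omega$. Rotations preserve $|x|^2+|v|^2$. Applying $\Xi^{\pm1}$ at $(x',v')$ changes $H$ by $\mp\frac h2\langle g(x'),v'\rangle+\frac{h^2}8|g(x')|^2$. Here $|g(x')|\le\omega$, and $\langle g(x'),v'\rangle$ is within $h\omega^2$ of $\partial_t\Phi_z(\xi)$.

By (8), we can choose $a$ so that $CA\eta+C\theta\omega\le\gamma/\Gamma$. This proves the second claim of (i). It also shows that $|\Delta H_n|\le1$ if $z_n$ is the first point that is not good. By volume preservation, that event has probability at most $e\delta$ for each $n\le J$. Summing over $n$ proves (i).

Each map listed in (ii) changes $H$ by at most $1$ outside a set of probability $CJ\delta$. For $\Psi^{-n}$ this follows by reversing the velocity. A change of variables gives $\mathrm E[F\circ Z]\le e\,\mathrm EF+CJ\delta$ for each such map, and we iterate. ∎

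### 3.3. Increments and a Test Function

For $|f|\le1$ write $D_f(Z)=\|f\circ Z-f\|^2$.

**Proposition 3.3.** *With $a$ as in Proposition 3.2, for every $|t|\le\theta$,*
$$\frac1J\sum_{n=0}^{J-1}D_f(Z_{n,t})\le C\big(\mathcal E(f)+J\delta\big).$$

*Proof.* Write $X\lesssim Y$ for $X\le C(Y+J\delta)$. We use Proposition 3.2(ii) repeatedly. Since $a_n\ge e^{-1}$ on $\mathcal A$, we have $J^{-1}\sum_{n\le J}D_f(\Psi^n)\lesssim\mathcal E(f)$. Also
$$D_f(\Psi)\lesssim\|f\circ\Psi^{n+1}-f\circ\Psi^n\|^2\le2D_f(\Psi^{n+1})+2D_f(\Psi^n).$$
Averaging over $n$ gives $D_f(\Psi)\lesssim\mathcal E(f)$. As $f\circ R_\theta-f=(f\circ\Psi-f)\circ\Xi^{-1}$, we get $D_f(R_\theta)\lesssim\mathcal E(f)$.

To pass to smaller angles, let $\alpha=\tan(t/2)/\tan\theta\in[-1,1]$, and let $v''\sim\Pi_0$ be independent of $(x,v)$. With $(x',v')=R_t(x,v)$, direct substitution gives
$$x\cos\theta+\big(\alpha v+\sqrt{1-\alpha^2}\,v''\big)\sin\theta=x'\cos\theta+\big(-\alpha v'+\sqrt{1-\alpha^2}\,v''\big)\sin\theta .$$
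Let $F_\alpha(x,v)$ be the average over $v''$ of $(f(y)-f(x))^2$, where $y$ is the left side. Then $\mathrm EF_{\pm\alpha}=D_f(R_\theta)$ and $(f\circ R_t-f)^2\le2F_\alpha+2F_{-\alpha}\circ R_t$. Thus $D_f(R_t)\lesssim D_f(R_\theta)$.

Finally, $D_f(Z_{n,t})\lesssim D_f(R_t)+D_f(\Psi^n)$ by the triangle inequality. ∎

Let $r(x)$ be the distance from $x$ to the set where at least one of the bounds
$$|g|\le\omega,\qquad|D^2\Phi|_{\rm op}\le\omega^2,\qquad D^2U\ge-K\,\mathrm{Id}$$
fails. Put $\mathcal G=\{r\ge1/(2\omega)\}$. By (5), $\Pi(r<1/\omega)\le\delta$. On $\mathcal A$, the position of every $Z_{n,t}$ lies in $\mathcal G$, because $2\theta\le1/(2\omega)$. Let $L\varphi=\operatorname{tr}D^2\varphi-\langle\nabla U,\nabla\varphi\rangle$.

**Proposition 3.4.** *Suppose $|f|\le1$, $\mathrm Ef=0$ and $\|f\|^2\ge160\,\omega^8\delta$. There is $\varphi\in C_c^\infty(\mathbb R^N)$ with*
$$-\mathrm E[fL\varphi]\ge\tfrac13\|f\|^2,\qquad\|L\varphi\|\le2\|f\|,\qquad\|\nabla\varphi\|\le\tau\|f\|,$$
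$$\big\|1_{\mathcal G}|D^2\varphi|_{\rm HS}\big\|\le C\Gamma\|f\|,\qquad\|1_{\mathcal G}D^2\Phi\,\nabla\varphi\|\le C\omega\Gamma\|f\| .$$

*Proof.* See the Appendix. ∎

### 3.4. Proof of Convergence for Advanced HMC

**Theorem 3.1.** *There are absolute constants $a,A,C$ such that the following holds for all $N\le\infty$, under Assumption 3.1 and the tuning (7). For bounded measurable $f$,*
$$\operatorname{Var}_\Pi f\le C\Gamma^2\mathcal E(f)+C\omega^{10}\delta\|f\|_\infty^2.\tag{9}$$
*For every initial law $\nu\le B\,\Pi$ and every $n\ge0$,*
$$\|\nu P^n-\Pi\|_{\rm TV}\le B\big(e^{-n/(C\Gamma^2)}+C\omega^{10}\delta\big)^{1/2}.\tag{10}$$
*In particular, if $\delta\le c\,\varepsilon^2B^{-2}\omega^{-10}$, accuracy $\varepsilon\in(0,1)$ is reached within $C\omega\tau\Gamma^3\log^2(e\omega)\log(eB/\varepsilon)$ leapfrog steps.*

*Proof.* **Finite dimensions.** After centring and scaling, we may assume the hypotheses of Proposition 3.4, since otherwise (9) is trivial. With its function $\varphi$, put
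$$Y(x,v)=1_{\mathcal G}(x)\big\{D^2\varphi[v,v]-\langle\nabla\varphi,\nabla U\rangle\big\},\qquad p(x)=\langle\nabla\varphi,g\rangle .$$
Given $x$, the variable $Y$ has mean $1_{\mathcal G}L\varphi$ and variance $2\cdot1_{\mathcal G}|D^2\varphi|^2_{\rm HS}$. Also $\nabla p=D^2\varphi\,g+D^2\Phi\nabla\varphi$. Hence
$$\|Y\|\le C\Gamma\|f\|,\qquad-\mathrm E[fY]\ge\tfrac13\|f\|^2-2\sqrt\delta\,\|f\|,\qquad\|1_{\mathcal G}\nabla p\|\le C\omega\Gamma\|f\|.\tag{11}$$

For $Z=Z_{n,t}$, a change of variables gives
$$\mathrm E[1_{\mathcal A}\,F\circ Z]=\mathrm E\big[1_{Z(\mathcal A)}F\,e^{H-H\circ Z^{-1}}\big].\tag{12}$$
By Proposition 3.2, the exponential is within $2\gamma/\Gamma$ of $1$ on $Z(\mathcal A)$. Moreover, $Q(Z(\mathcal A)^c)=\mathrm E[1_{\mathcal A^c}\circ Z^{-1}]\le CJ\delta$.

Let $y(t)$ be the position of $Z_{n,t}z$. Away from $t=0$, its derivative is the velocity of $Z_{n,t}z$, and $y''=-y$. At $t=0$ the derivative jumps by $-hg_n$. Let $\varrho(t)=(\theta-|t|)/\theta^2$, a probability density on $[-\theta,\theta]$. On $\mathcal A$, Taylor's formula for $\varphi\circ y$ gives
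$$\frac{\varphi(x_{n+1})-2\varphi(x_n)+\varphi(x_{n-1})}{\theta^2}=\int\varrho(t)\,Y\circ Z_{n,t}\,dt+e_n,\tag{13}$$
where
$$e_n=\int\varrho(t)\{p(y(t))-p(x_n)\}\,dt-(h/\theta-1)\,p(x_n).$$
We have $p(y(t))-p(x_n)=\int_0^t\langle\nabla p,v\rangle\circ Z_{n,s}\,ds$ and $|h/\theta-1|\le C\theta^2$. So (11) and (12) yield
$$\|1_{\mathcal A}e_n\|\le C(\theta\omega\Gamma+\theta^2\omega\tau)\|f\|\le C\gamma\|f\| .$$

Multiply (13) by $-1_{\mathcal A}f(x_0)$, take expectations, and average over $0\le n<J$. The left side telescopes to the two increments $\varphi(x_J)-\varphi(x_{J-1})$ and $\varphi(x_0)-\varphi(x_{-1})$. Each is an integral of $\langle\nabla\varphi,v\rangle\circ Z_{n,t}$ over an interval of length $\theta$. By (12), the left side is therefore at most
$$\frac{C\tau\|f\|^2}{J\theta}\le\frac CA\|f\|^2 .$$
On the right side, for each $Z=Z_{n,t}$,
$$\begin{aligned}-\mathrm E[1_{\mathcal A}f\cdot Y\circ Z]&\ge-\mathrm E[1_{\mathcal A}(fY)\circ Z]-C\|Y\|\,D_f(Z)^{1/2}\\&\ge-\mathrm E[fY]-C\|Y\|\Big\{\frac\gamma\Gamma\|f\|+\sqrt{J\delta}+D_f(Z)^{1/2}\Big\}.\end{aligned}$$
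Use (11) and Proposition 3.3, and divide by $\|f\|$. We obtain
$$\tfrac13\|f\|\le C(A^{-1}+\gamma)\|f\|+C\Gamma\big(\mathcal E(f)+J\delta\big)^{1/2}.$$
Fix $A$ and $\gamma$ so that $C(A^{-1}+\gamma)\le1/6$, and then fix $a$ by Proposition 3.2. Since $\Gamma^2J\le C\omega^{10}$ by (8), this proves (9).

**Infinite dimensions.** Write $Z^d\Rightarrow Z$ if $F^d\circ Z^d\to F\circ Z$ in $Q_0$-probability whenever $F^d\to F$ in $Q_0$-probability. This relation is stable under composition, and it holds for the fixed map $R_\theta$, which preserves $Q_0$.

Let $\Xi^d$ be built from $g^d=\nabla\Phi^d$. By the Cameron–Martin formula, its image of $Q_0$ has density $\exp\{-\frac h2\langle g^d,v\rangle-\frac{h^2}8|g^d|^2\}$. These densities converge in probability to the one for $\Xi$, and hence in $L^1$ by Scheffé's lemma. The image laws are thus uniformly absolutely continuous with respect to $Q_0$. Since $\Xi^d\to\Xi$ in probability, approximating $F$ by continuous functions shows that $\Xi^d\Rightarrow\Xi$.

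Consequently $f\circ(\Psi^d)^n$ and every term of (2) converge in probability. The variances and Dirichlet forms therefore converge for bounded $f$. This gives (9) for functions of finitely many coordinates. Conditional expectations extend it to all bounded $f$.

**Total variation.** The operator $P$ is self-adjoint with spectrum in $[0,1]$, so $\|Pf\|^2\le\|f\|^2-\mathcal E(f)$. For centred $f$, applying (9) to each $P^jf$ gives
$$\|P^nf\|^2\le e^{-n/(C\Gamma^2)}\|f\|^2+C\omega^{10}\delta\|f\|_\infty^2 .$$
Taking $f=d\nu/d\Pi-1$ proves (10). ∎

## 4. HMC Superiority for Nonlinear Diffusions

Let $\ell\ge2$ be an integer, let $\Pi_0$ be the Brownian bridge on $[0,\ell]$, and take
$$\Phi(x)=\int_0^\ell G(u,x(u))\,du+\sum_{n=1}^{\ell-1}G_n(x(n)).\tag{14}$$
Derivatives of $G$ refer to its second argument. Put $\lambda=\log(e\ell)$.

**Assumption 4.1.** *There are $\kappa>0$ and $M\ge1$ such that:*

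*(i) for $0\le j\le4$, the derivatives $G^{(j)}(u,r)$ and $G_n^{(j)}(r)$ are continuous and bounded in modulus by $M(\lambda+|r|)^M$;*

*(ii) each $G_n$ is convex, $G''\ge-M$, and $G'(u,r)-G'(u,s)\ge\kappa^2(r-s)-M$ for $r\ge s$.*

In this section and its proofs, $c,C$ depend only on $\kappa$ and $M$.

**Example.** Let $dX_u=\mu(X_u)du+dB_u$, where $\mu$ is a polynomial of odd degree with negative leading coefficient. This includes the OU drift and the double-well drift $\mu(r)=r-r^3$. Condition on the endpoints, and subtract their linear interpolant $l(u)$. Girsanov's theorem and Itô's formula give (14) with $G(u,r)=\frac12(\mu^2+\mu')(r+l(u))$. Observations with Gaussian error at integer times contribute quadratic terms $G_n$. Assumption 4.1 holds if the endpoints and observations are bounded by a fixed power of $\lambda$.

We also consider the finite-difference targets used in practice. Let $1/\Delta$ be a positive integer, $u_i=i\Delta$ and $N=\ell/\Delta-1$. For grid functions vanishing at $0$ and $\ell$, set
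$$|w|^2=\Delta^{-1}\sum_i(w_{i+1}-w_i)^2,\qquad |w|_0^2=\Delta\sum_iw_i^2 .$$
The first of these is the Cameron–Martin norm. The potential is $\sum_iW_i(x_i)$, where $x_i=x(u_i)$ and $W_i=\Delta G(u_i,\cdot)+1_{\{u_i\in\mathbb N\}}G_{u_i}$.

### 4.1. Upper Bound for HMC

**Proposition 4.1.** *Let $|\cdot|_*$ be the norm dual to $(|w|^2+|w|_0^2)^{1/2}$. There is $\chi=\chi(\kappa,M)\ge1$ such that, on every grid,*
$$\operatorname{Var}_\Pi F\le\chi\,\mathrm E|DF|_*^2$$
*for all locally Lipschitz $F$ of polynomial growth.*

**Proposition 4.2.** *Let $\delta\in(0,1)$ and $q=3\log(e\ell/\delta)$. Assumption 3.1 holds on every grid and on pathspace, with $k=4$, $\tau=\sqrt\chi$ and mesh-independent parameters $K\le Cq^C$, $\omega\le Cq^C\ell$.*

Both propositions are proved in the Appendix.

**Theorem 4.1.** *Let Assumption 4.1 hold, let $B\ge1$ and $\varepsilon\in(0,1)$, and put $\Lambda=\log(e\ell B/\varepsilon)$. There are $h$ and $J$, independent of the mesh and with $h^{-1},J\le C\ell\Lambda^C$, such that*
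$$\|\nu P^n-\Pi\|_{\rm TV}\le\varepsilon\qquad\text{for all }\nu\le B\,\Pi\text{ and }n\ge C\Lambda^C .$$
*This holds on every grid and on pathspace. The cost is at most $C\ell\Lambda^C$ gradient evaluations.*

*Proof.* Take $\delta=e^{-A_0\Lambda}$ in Proposition 4.2. Then
$$B^2\varepsilon^{-2}\omega^{10}\delta\le C(A_0\Lambda)^Ce^{-(A_0-10)\Lambda}.$$
For a large constant $A_0$, this is small uniformly in $\Lambda\ge1$. Since $\Gamma\le C\Lambda^C$, Theorem 3.1 gives the result. ∎

### 4.2. Lower Bounds for RWM, MALA and HMC

For a kernel on pathspace, let $t_{\rm mix}$ be the least number of iterations that brings every $\nu\le2\Pi$ within total variation $1/50$ of $\Pi$. Advanced RWM and MALA are Metropolis–Hastings chains with proposals of the form
$$x^*=\rho x+\sigma v-s\,g(x),\qquad\rho^2+\sigma^2=1,\quad\sigma>0,\quad s\in\mathbb R.\tag{15}$$

**Proposition 4.3.**

*(i) Under Assumption 4.1, every sampler of the form (15) has $t_{\rm mix}\ge c\ell^2$.*

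*(ii) For the OU bridge, $\Phi=\frac{\kappa^2}2\int_0^\ell x^2$, advanced HMC with any $h>0$ and any independently drawn number $I$ of steps has $t_{\rm mix}\,\mathrm E[I]\ge c\ell$.*

*(iii) For the OU bridge with the tuning $h=c_0/\ell$ and $I=\lfloor T/h\rfloor$ of [4], where $c_0,T>0$ are fixed, $\liminf_{\ell\to\infty}\ell^{-3}I\,t_{\rm mix}>0$.*

*Proof.* See the Appendix. ∎

**Remark 4.1.** By (ii), the power of $\ell$ in Theorem 4.1 cannot be improved over this class. Part (iii) is compatible with the acceptance bound of [4]: proposals are accepted, but the modulus of one Fourier coefficient hardly changes.

## 5. Discussion and Further Directions

We have obtained a mesh-free convergence rate for advanced HMC, including its integrator and its accept/reject step. For nonlinear bridges this determines the exponent of the path length. Several questions remain.

- The logarithmic factors have not been optimised, and the constants may be very large for deep wells.
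- The near-linear cost requires $\log B$ to be at most polylogarithmic in $\ell$. Theorem 4.1 covers larger $B$, but we do not claim sharpness there.
- We verified Assumption 3.1 only for scalar models, where Itô's formula removes the stochastic integral. Vector-valued diffusions would need a replacement for Proposition 4.1.

## Appendix A. Proofs

### Proof of Proposition 3.1

We use the central difference weights
$$c_0=0,\qquad c_j=\frac{(-1)^{j+1}(m!)^2}{j\,(m-j)!\,(m+j)!}\quad(0<|j|\le m).$$
They satisfy $c_{-j}=-c_j$ and $|c_j|\le1/|j|$. By Lagrange interpolation, $\sum_jc_j\pi(j)=\pi'(0)$ for every polynomial $\pi$ of degree at most $2m$.

**A discrete chain rule.** Let $z$ be good, and put $\xi_j=(j\theta,w_j)$. Then $\Phi_j=\Phi_z(\xi_j)$ and $g_j=\nabla_w\Phi_z(\xi_j)$. The weights in the first sum of (4) total $j^2/2$. Induction therefore gives $|w_j|\le j^2\theta^2\omega$ and $|\xi_j|\le2|j|\theta\le1/\omega$ for $|j|\le m$. In particular,
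$$|g_j|\le\omega,\qquad|\Phi_j-\Phi_0|\le2|j|\theta\omega\qquad(|j|\le m).\tag{A.1}$$
We claim that
$$\mathcal R:=\sum_jc_j\big\{\Phi_z(\xi_j)-\Phi_z(0)-D\Phi_z(0)\xi_j\big\}\quad\text{satisfies}\quad|\mathcal R|\le4^{-m}+C\eta\theta/\tau.\tag{A.2}$$

Let $\widehat\Phi$ be the Taylor polynomial of $\Phi_z$ at $0$ of degree $k-1$. On $\mathbb B$, (5) gives
$$|\Phi_z-\widehat\Phi|\le\omega|\xi|^2/\tau,\qquad|D\Phi_z-D\widehat\Phi|\le1/\tau .$$
Complexifying a $j$-linear form multiplies its norm by at most $2^j$. Summing the Taylor terms shows that $|D\widehat\Phi|\le C\omega$ and $|D^2\widehat\Phi|_{\rm op}\le C\omega^2$ on the complex ball of radius $1/\omega$, with $C$ independent of $k$.

Define $\widehat w_j$, $\widehat\xi_j$ and $\widehat{\mathcal R}$ by using $\widehat\Phi$ in place of $\Phi_z$ in the first formula of (4) and in (A.2). They are entire functions of $\theta$. Let $\theta_0=c'/(m\omega)$, with $c'$ a small absolute constant. For complex $|\theta|\le\theta_0$ we have $|b|\le2|\theta|^2$, and the same induction gives $|\widehat\xi_j|\le2|j||\theta|$. Hence $|\widehat{\mathcal R}|\le Cm^2\omega^2\theta_0^2\le1$ on this disc.

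The coefficient of $\theta^p$ in $\widehat w_j$ is a polynomial in $j\in\mathbb Z$ of degree at most $p$. To see this, use
$$\widehat w_{j+1}-2\widehat w_j+\widehat w_{j-1}=-b\big\{\widehat w_j+\nabla_w\widehat\Phi(j\theta,\widehat w_j)\big\},\qquad b=\mathcal O(\theta^2).$$
The coefficients with $p\le1$ vanish. For $p\ge2$, induction shows that the second difference of the coefficient is a polynomial of degree at most $p-2$, which proves the assertion.

All these polynomials vanish at $j=0$. The braces defining $\widehat{\mathcal R}$ contain only terms at least quadratic in $\widehat\xi_j$. Their $\theta^p$-coefficient is thus a polynomial of degree at most $p$ that is divisible by $j^2$. The weights $c_j$ annihilate it when $p\le2m$. For our real $\theta\le\theta_0/2$, the Schwarz lemma gives
$$|\widehat{\mathcal R}|\le(\theta/\theta_0)^{2m+1}\le4^{-m}.$$

Let $\epsilon=\max_{|j|\le m}|w_j-\widehat w_j|$. By (4),
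$$|w_j-\widehat w_j|\le\tfrac12j^2\theta^2\,(C\omega^2\epsilon+1/\tau).$$
Since $m\theta\omega$ is small, this gives first $\epsilon\le m^2\theta^2/\tau$ and then $|w_j-\widehat w_j|\le j^2\theta^2/\tau$. Consequently
$$|\mathcal R-\widehat{\mathcal R}|\le C\sum_j|c_j|\,j^2\theta^2\omega/\tau\le C\eta\theta/\tau,$$
and (A.2) follows.

**Summation.** Apply (A.2) at each $z_i$, $0\le i\le n$. We have $\partial_t\Phi_{z_i}(0)=\langle g_i,v_i\rangle$ and $\sum_jjc_j=1$. The second formula of (4) gives
$$\theta\langle g_i,v_i\rangle=\sum_{j=1}^mc_j(\Phi_{i+j}-\Phi_{i-j})+h\sum_{j=1}^mc_j\sum_{l=1}^{j-1}\sin\big((j-l)\theta\big)\langle g_i,g_{i+l}-g_{i-l}\rangle-\mathcal R(z_i).$$
Both differences telescope in $i$. By (A.1),
$$\sum_{i=0}^n{}''(\Phi_{i+j}-\Phi_{i-j})=2j(\Phi_n-\Phi_0)+\mathcal O(j^2\theta\omega),\qquad\Big|\sum_{i=0}^n{}''\langle g_i,g_{i+l}-g_{i-l}\rangle\Big|\le2l\omega^2 .$$
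Therefore
$$\theta\sum_{i=0}^n{}''\langle g_i,v_i\rangle=\Phi_n-\Phi_0+\mathcal O\big(\eta+m^3\theta^2\omega^2+n4^{-m}+n\eta\theta/\tau\big).$$
Insert this in (2). We have $m^3\theta^2\omega^2+h^2\omega^2\le C\eta$. Since $\tau\le\omega$, we also have
$$|h/\theta-1|\,|\Phi_n-\Phi_0|\le Cn\theta^3\omega\le Cn\eta\theta/\tau .$$
The proposition follows. ∎

### Proof of Proposition 3.4

For locally Lipschitz $U$, the operator $L$ on $C_c^\infty$ is essentially self-adjoint in $L^2(\Pi)$ [24]. Put $\varphi_*=(\tau^{-2}-L)^{-1}f$ and $u=\tau^{-2}\varphi_*$. The resolvent is Markovian, so $|u|\le1$ and $|L\varphi_*|=|f-u|\le2$. The spectral theorem gives $\|L\varphi_*\|\le\|f\|$ and $\|\nabla\varphi_*\|\le\tau\|f\|/2$.

Inequality (6) extends to the centred function $u$ by approximation and truncation. Thus
$$-\mathrm E[fL\varphi_*]=\|f-u\|^2+\tau^2\|\nabla u\|^2\ge\|f-u\|^2+\|u\|^2-\delta\ge\tfrac12\|f\|^2-\delta .$$

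Define the $2\omega$-Lipschitz cut-offs $\zeta_1=1\wedge2\omega r$ and $\zeta_2=1\wedge(2-2\omega r)_+$. The second vanishes outside a set of probability $\delta$, and $|\nabla\zeta_1|\le2\omega\zeta_2$ a.e. Integration by parts gives
$$\|\zeta_2\nabla\varphi_*\|^2=-\mathrm E[\zeta_2^2\varphi_*L\varphi_*]-2\mathrm E[\zeta_2\varphi_*\langle\nabla\zeta_2,\nabla\varphi_*\rangle]\le2\tau^2\delta+\tfrac12\|\zeta_2\nabla\varphi_*\|^2+8\tau^4\omega^2\delta .$$
Hence $\mathrm E|\nabla\zeta_1|^2|\nabla\varphi_*|^2\le80\omega^8\delta\le\frac12\|f\|^2$. Choose $\varphi\in C_c^\infty$ close to $\varphi_*$ in the graph norm of $L$. Then the first three assertions hold, and $\mathrm E|\nabla\zeta_1|^2|\nabla\varphi|^2\le\|f\|^2$.

Multiply Bochner's identity
$$\tfrac12L|\nabla\varphi|^2=|D^2\varphi|_{\rm HS}^2+D^2U[\nabla\varphi,\nabla\varphi]+\langle\nabla\varphi,\nabla L\varphi\rangle$$
by $\zeta_1^2$ and integrate. This gives
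$$\mathrm E\,\zeta_1^2\big\{|D^2\varphi|^2_{\rm HS}+D^2U[\nabla\varphi,\nabla\varphi]\big\}=\mathrm E\big\{\zeta_1^2(L\varphi)^2+2\zeta_1L\varphi\,\langle\nabla\zeta_1,\nabla\varphi\rangle-2\zeta_1D^2\varphi[\nabla\zeta_1,\nabla\varphi]\big\}.$$
Let $S=D^2U+K\,\mathrm{Id}$. Where $\zeta_1>0$, we have $0\le S\le3\omega^2\,\mathrm{Id}$. By Young's inequality,
$$\mathrm E\,\zeta_1^2\big\{\tfrac12|D^2\varphi|_{\rm HS}^2+S[\nabla\varphi,\nabla\varphi]\big\}\le2\|L\varphi\|^2+3\|f\|^2+K\|\nabla\varphi\|^2\le C\Gamma^2\|f\|^2 .$$
As $\zeta_1=1$ on $\mathcal G$, the fourth assertion follows. For the fifth, note that on $\mathcal G$
$$|D^2\Phi\nabla\varphi|^2\le6\omega^2S[\nabla\varphi,\nabla\varphi]+2(1+K)^2|\nabla\varphi|^2,$$
and that $(1+K)^2\tau^2\le2\omega^2\Gamma^2$. ∎

### Proof of Proposition 4.1

We use the Griffiths–Ginibre inequalities [22, §12] in the following form. Consider a law proportional to $\exp\{\sum_{i<j}J_{ij}y_iy_j\}\prod_i\nu_i(dy_i)$, with $J_{ij}\ge0$, even measures $\nu_i$ and finite moments. Then $\mathrm E[y_iy_j]\ge0$. This expectation does not increase when some $\nu_l$ is multiplied by $e^{-W}$, where $W$ is even and nondecreasing on $[0,\infty)$.

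**Reduction to a single potential.** For $t\ge0$ and any field $\phi$, let
$$\Pi_{t,\phi}\propto\exp\{\langle\phi,x\rangle_0-\tfrac t2|x|_0^2\}\,\Pi .$$
Take independent samples $x,x'$ from this law, and set $s=(x+x')/\sqrt2$, $y=(x-x')/\sqrt2$. Then $\operatorname{Cov}(x_i,x_j)=\mathrm E[y_iy_j]$. Given $s$, the density of $y$ is proportional to $\exp\{-\frac12|y|^2-\sum_iV_i(y_i)\}$, where
$$V_i(r)=W_i\Big(\frac{s_i+r}{\sqrt2}\Big)+W_i\Big(\frac{s_i-r}{\sqrt2}\Big)+\frac{t\Delta r^2}2 .$$
This function is even, and $V_i'(r)\ge\Delta(\kappa^2r-M)$ for $r\ge0$. So $V_i-\Delta V$ is nondecreasing on $[0,\infty)$, where
$$V(r)=\kappa^2r^2/4-M\min(|r|,2M/\kappa^2).$$

Let $\mathcal T$ be the operator on $L^2(\mathbb R)$ with kernel
$$(2\pi\Delta)^{-1/2}\exp\Big\{-\frac{(r-r')^2}{2\Delta}-\frac\Delta2\big(V(r)+V(r')\big)\Big\}.$$
It is compact and positive definite. Its top eigenvalue $\lambda_0$ has a positive, even, normalised eigenfunction $\psi$. Let $\lambda_1$ be its top eigenvalue on odd functions.

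Consider the stationary chain with density proportional to $\psi(y_0)\prod_{i=0}^N\mathcal T(y_i,y_{i+1})\,\psi(y_{N+1})$. Multiply this density by $\exp\{-\sum_{i=1}^N(V_i-\Delta V)(y_i)-R(y_0^2+y_{N+1}^2)\}$, normalise, and let $R\to\infty$. The limit is the conditional law of $y$. The Griffiths–Ginibre inequalities therefore give
$$0\le\operatorname{Cov}_{\Pi_{t,\phi}}(x_i,x_j)\le\|r\psi\|_{L^2}^2\,(\lambda_1/\lambda_0)^{|i-j|}.\tag{A.3}$$

**Uniformity in the mesh.** Put $n=1/\Delta$. If $V$ were $\kappa^2r^2/4$, then $\mathcal T^n$ would have the Mehler kernel
$$\sqrt{\frac{\varsigma}{2\pi}}\exp\Big\{-\frac\varsigma2\big[(r^2+r'^2)\cosh n\alpha-2rr'\big]\Big\},\qquad\cosh\alpha=1+\frac{\kappa^2\Delta^2}4,\quad\varsigma=\frac{\sinh\alpha}{\Delta\sinh n\alpha}.$$
Both $n\alpha$ and $\varsigma$ lie in $[c,C]$. Since $V-\kappa^2r^2/4$ is bounded, it follows that
$$ce^{-C(r^2+r'^2)}\le\mathcal T^n(r,r')\le Ce^{-c(r^2+r'^2)}.$$
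Hence $c\le\lambda_0^n\le C$ and $\|r\psi\|_{L^2}\le C$.

Suppose $\lambda_1^n\ge\lambda_0^n/2$, and let $\psi_1$ be a normalised odd eigenfunction for $\lambda_1$. The upper kernel bound gives $|\psi_1(r)|\le Ce^{-cr^2}$. With the normalisation, this forces $\int|\psi_1|e^{-Cr^2}dr\ge c$. The lower kernel bound now gives
$$\lambda_0^n\ge\langle|\psi_1|,\mathcal T^n|\psi_1|\rangle=\lambda_1^n+4\langle\psi_1^+,\mathcal T^n\psi_1^-\rangle\ge\lambda_1^n+c .$$
In all cases, $(\lambda_1/\lambda_0)^n\le1-c$. The covariances in (A.3) are thus at most $Ce^{-c|u_i-u_j|}$. By the Schur test,
$$\operatorname{Var}_{\Pi_{t,\phi}}\langle w,x\rangle_0\le\chi_0|w|_0^2\tag{A.4}$$
for all $t$ and $\phi$, with $\chi_0=\chi_0(\kappa,M)$.

**Localisation.** We follow [9]. Observe $\phi_t=tx+B_t$, where $x\sim\Pi$ and $B$ is an independent standard Brownian motion for $|\cdot|_0$. The posterior at time $t$ is $\Pi_{t,\phi_t}$. By the filtering equation, the posterior mean of $F$ is a martingale whose quadratic variation has rate $|\operatorname{Cov}_t(F,x)|_0^2$. By (A.4) and Cauchy–Schwarz, this rate is at most $\chi_0\operatorname{Var}_tF$. Hence
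$$\frac d{dt}\mathrm E\operatorname{Var}_tF\ge-\chi_0\,\mathrm E\operatorname{Var}_tF .$$
At $t=M+1$, the Hessian of the negative log-posterior dominates the form $|w|^2+|w|_0^2$. The Brascamp–Lieb inequality [8] then bounds $\operatorname{Var}_tF$ by the posterior mean of $|DF|_*^2$. The result follows with $\chi=e^{\chi_0(M+1)}$. ∎

### Proof of Proposition 4.2

We first work on a grid. Proposition 4.1 gives (6), so it remains to bound the probability that $z$ is not good. Put $\beta_i=\Delta+1_{\{u_i\in\mathbb N\}}$. Then $\sum_i\beta_i\le2\ell$ and $|W_i^{(j)}(r)|\le M\beta_i(\lambda+|r|)^M$. Cauchy–Schwarz on unit intervals and on $[0,\ell]$ gives
$$w_i^2\le2(|w|^2+|w|_0^2),\qquad\sum_i\beta_iw_i^2\le3(|w|^2+|w|_0^2),\qquad|w_i|\le\sqrt\ell\,|w|.\tag{A.5}$$

**Moments.** For $F$ with median zero and $p\ge2$, apply Proposition 4.1 to $\operatorname{sgn}(F)|F|^{p/2}$ and use Hölder's inequality. For general $F$ this yields
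$$\|F-\mathrm EF\|_p\le Cp\,\big\||DF|_*\big\|_p.\tag{A.6}$$
In particular, $\|x_i-\bar x_i\|_p\le Cp$, where $\bar x=\mathrm Ex$.

Let $(\mathcal Dw)_i=(2w_i-w_{i+1}-w_{i-1})/\Delta$. Integration by parts gives $(\mathcal D\bar x)_i=-\mathrm EW_i'(x_i)$. If $\bar x_i\ge0$, compare $W_i'(x_i)$ with $W_i'(x_i-\bar x_i)$ using Assumption 4.1(ii). We obtain
$$(\mathcal D\bar x)_i\le M'\beta_i-\kappa^2\Delta\bar x_i,\qquad M'=C\lambda^M .$$
Let $s_i=\frac12M'(\{u_i\}-\frac12)^2$, where $\{\cdot\}$ denotes the fractional part. Then $(\mathcal Ds)_i=M'(\beta_i-2\Delta)$. At a positive maximum of $\bar x-s$ we have $\mathcal D\bar x\ge\mathcal Ds$, and hence $\bar x_i\le2M'/\kappa^2$. The same argument applies to $-\bar x$. Thus $|\bar x_i|\le C\lambda^M$ for all $i$.

Write $X\prec y$ if $\|X\|_q\le Cq^Cy$, and recall that $q\ge\lambda$. By (A.5) and (A.6), for every set $\mathcal I$ of indices,
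$$\sum_{i\in\mathcal I}\big\{W_i^{(j)}(x_i)-\mathrm EW_i^{(j)}(x_i)\big\}\prec\Big(\sum_{i\in\mathcal I}\beta_i\Big)^{1/2},\qquad j=1,2.\tag{A.7}$$

**Derivatives.** The following estimates are uniform in $\omega\ge\ell$. Put
$$y_i(\xi)=x_i\cos t+v_i\sin t+w_i,\qquad\alpha_i=|x_i|+|v_i|+\sqrt\ell .$$
All derivatives of $y_i$ of positive order have norm at most $\alpha_i$. On $\mathbb B$ we have $|y_i-x_i|\le\alpha_i/\omega$. The chain rule, followed by the Hölder and Minkowski inequalities, gives
$$\sup_{\mathbb B}|D^j\Phi_z|_{\rm op}\le C\sum_i\beta_i\big(\lambda+|x_i|+\alpha_i/\sqrt\ell\big)^M\alpha_i^j\prec\ell^{1+j/2},\qquad j=2,3,4.\tag{A.8}$$

The first derivative requires cancellation. We have $\mathrm Eg=-\bar x$ and $|\bar x|^2=-\sum_i\bar x_i\,\mathrm EW_i'(x_i)\le C\lambda^C\ell$. Let $S_i=\sum_{j\le i}W_j'(x_j)$. Summation by parts gives $|g-\mathrm Eg|^2\le\Delta\sum_i(S_i-\mathrm ES_i)^2$. So $|g|\prec\ell$ by (A.7). Given $x$, the variable $\partial_t\Phi_z(0)=\langle g,v\rangle$ is $N(0,|g|^2)$. Together with (A.8) for $j=2$, this shows that
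$$\sup_{\mathbb B}|D\Phi_z|\prec\ell.\tag{A.9}$$

**Curvature.** Integration by parts gives $\mathrm E\,D^2U[w,w]=\mathrm E(DU[w])^2$ and $\mathrm E\big[DU[w]\,\langle w,x-\bar x\rangle_0\big]=|w|_0^2$. Cauchy–Schwarz and Proposition 4.1 then yield the Cramér–Rao bound
$$\mathrm E\,D^2U[w,w]\ge|w|_0^2/\chi.\tag{A.10}$$
The Hessian at $y(\xi)$ differs from this average by $\sum_i\zeta_iw_i^2$, where $\zeta_i=W_i''(y_i(\xi))-\mathrm EW_i''(x_i)$.

For an integer $2\le R\le\ell$, divide $(0,\ell]$ into intervals with integer endpoints and lengths in $[R,2R]$. Let $\mathcal I$ be the set of interior grid indices in one interval. By (A.7) and the bound on $W_i'''$, uniformly in $R$,
$$\sup_{\mathbb B}\sum_{\mathcal I}|\zeta_i|\prec R,\qquad\sup_{\mathbb B}\Big|\sum_{\mathcal I}\zeta_i\Big|\prec\sqrt R+R\sqrt\ell/\omega.\tag{A.11}$$

There are at most $6\ell$ estimates in (A.8), (A.9) and (A.11), and $6\ell e^{-q}\le\delta$. By Markov's inequality, with probability at least $1-\delta$ they all hold as ordinary inequalities, with a factor $\Theta=Cq^C\ge1$ on the right. This factor does not depend on $R$ or $\omega$. Choose
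$$R=\lceil(8\chi\Theta)^2\rceil,\qquad K=2\Theta(1+4\chi\Theta)R^2,\qquad\omega=(8\chi\Theta+\sqrt K)\,\ell .$$
On this event, the derivative bounds in (5) hold with $k=4$. If $\ell<R$, the curvature bound follows from (A.8).

If $\ell\ge R$, then $|\sum_{\mathcal I}\zeta_i|\le R/(4\chi)$. For any direction $w$, let $\bar w$ be its mean on $\mathcal I$, and let a subscript $\mathcal I$ restrict the norms to that block. We have $|w|_{0,\mathcal I}^2\ge R\bar w^2/2$ and $(w_i-\bar w)^2\le2R|w|_{\mathcal I}^2$. Also
$$|w_i^2-\bar w^2|\le\frac{\bar w^2}{4\chi\Theta}+(1+4\chi\Theta)(w_i-\bar w)^2 .$$
It follows that
$$\Big|\sum_{\mathcal I}\zeta_iw_i^2\Big|\le|w|^2_{0,\mathcal I}/\chi+K|w|_{\mathcal I}^2 .$$
Summing over blocks and using (A.10) gives $D^2U(y(\xi))\ge-K\,\mathrm{Id}$ throughout $\mathbb B$. Hence $z$ is good.

**Pathspace.** Use dyadic grids and a Cameron–Martin basis adapted to the nested spaces of piecewise linear functions. The discretised potentials converge on every continuous path. For fixed $\ell$ they are uniformly bounded below, so $e^{-\Phi^d}\to e^{-\Phi}$ in $L^1(\Pi_0)$. Their gradients are $\sum_iW_i'(x(u_i))\,c(u_i,\cdot)$, where $c(u,u')=u\wedge u'-uu'/\ell$. The map $u\mapsto c(u,\cdot)$ is continuous in the Cameron–Martin norm, so these Riemann sums converge to $g(x)$ in that norm. ∎

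### Proof of Proposition 4.3

We begin with three observations. They use the normalised Karhunen–Loève coordinates
$$x^p=\frac{\pi p}\ell\int_0^\ell x(u)\sqrt{2/\ell}\,\sin(\pi pu/\ell)\,du .$$

**Slow functions.** Let $P$ be any $\Pi$-reversible kernel, with Dirichlet form $\mathcal E_P$. If $|f|\le1$ and $\operatorname{Var}_\Pi f\ge0.19$, then
$$t_{\rm mix}\ge1/(10\,\mathcal E_P(f)).\tag{A.12}$$
Indeed, take $\nu=(1+\frac12(f-\Pi f))\Pi\le2\Pi$. Since $1-s^n\le n(1-s)$ on $[-1,1]$, the spectral theorem gives $4\|\nu P^n-\Pi\|_{\rm TV}\ge\operatorname{Var}_\Pi f-n\mathcal E_P(f)$.

**High frequencies.** Suppose the proposal is $\rho x+\sigma v$ plus an element of $\ell^2$, with $\rho^2+\sigma^2=1$. Let $\bar a$ be the mean acceptance probability in stationarity, and let $f_p=\cos x^p$. Under $Q_0$ the pairs $(x^p,v^p)$ are iid. As $p\to\infty$, they become independent of any fixed integrable weight. Therefore $\operatorname{Var}_\Pi f_p\to\frac12(1-e^{-1})^2>0.19$. For independent standard normals $\xi,\xi'$, we also get
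$$\lim_p\mathcal E_P(f_p)=\tfrac12\bar a\,\mathrm E\big(\cos(|\rho|\xi+\sigma\xi')-\cos\xi\big)^2\le\bar a\,\sigma^2.\tag{A.13}$$

**Low frequencies.** By (A.6) and passage to the mesh limit, $\|x^p-\mathrm Ex^p\|_6\le C/\ell$ for $p\le3$. So a cube of side $r/\ell$ in these three coordinates has $\Pi$-probability at least $1-Cr^{-6}$.

Suppose that, given $x$, these coordinates of the proposal are independent Gaussians with standard deviations at least $\sigma>0$. By invariance, an accepted move lands outside the cube with probability at most $Cr^{-6}$. A proposal lands inside it with probability at most $C(r/\sigma\ell)^3$. Taking $r=(\sigma\ell)^{1/3}$ gives
$$\bar a\le C(\sigma\ell)^{-2}.\tag{A.14}$$

**Part (i).** This follows by combining (A.12), (A.13) and (A.14).

**Part (ii).** For the OU bridge, put $\alpha_p^2=1+\kappa^2\ell^2/(\pi p)^2$ and $\sigma=\sin\theta$. The recursion (3) decouples, with solution
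$$x_n^p=x^p\cos n\theta_p+\sigma v^p\,\frac{\sin n\theta_p}{\sin\theta_p},\qquad\cos\theta_p=1-\tfrac12b\alpha_p^2.\tag{A.15}$$
Here $\cos n\theta_p$ and the ratio of sines are read as Chebyshev polynomials in $\cos\theta_p$.

If $\sigma\ell\ge6\pi/\kappa$, then $b\ge\sigma^2$ implies $\cos\theta_p\le-1$ for $p\le3$. The ratio in (A.15) then has modulus at least $1$ for all $n\ge1$, so (A.14) applies to $P_n$. Since $\bar a\le1$, we conclude that $\bar a\le C/(\sigma\ell)$ for every $h$ and every $n\ge1$. By (A.13) and the inequality $\sin^2n\theta\le n\sigma$,
$$\lim_p\mathcal E_{P_n}(f_p)\le Cn/\ell .$$
Average over the law of $I$ and apply (A.12).

**Part (iii).** Choose an integer $j$ with $j\pi>T$, and choose $s>0$ with $T\sqrt{1+\kappa^2/(\pi s)^2}=j\pi$. For $p=\lceil s\ell\rceil$ we have $\alpha_p=j\pi/T+\mathcal O(1/\ell)$ and $\theta_p=h\alpha_p+\mathcal O(h^3)$. Hence $I\theta_p=j\pi+\mathcal O(1/\ell)$.

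By (A.15), $\|x_I^p-(-1)^jx^p\|=\mathcal O(1/\ell)$. The function $f=\cos(\alpha_px^p)$ has variance $\frac12(1-e^{-1})^2$ under $\Pi$, and $\mathcal E_{P_I}(f)=\mathcal O(\ell^{-2})$. By (A.12), $t_{\rm mix}$ is at least of order $\ell^2$. Since $I$ is of order $\ell$, the claim follows. ∎

## References

[1] C. Andrieu, A. Lee, S. Power and A. Q. Wang. Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.* 50, 2022.

[2] S. Apers, S. Gribling and D. Szilágyi. Hamiltonian Monte Carlo for efficient Gaussian sampling: long and random steps. *J. Mach. Learn. Res.* 25, 2024.

[3] R. Bauerschmidt and B. Dagallier. Log-Sobolev inequality for the $\varphi^4_2$ and $\varphi^4_3$ measures. *Comm. Pure Appl. Math.* 77, 2024.

[4] A. Beskos, K. Kalogeropoulos and E. Pazos. Advanced MCMC methods for sampling on diffusion pathspace. *Stochastic Process. Appl.* 123, 2013. arXiv:1203.6216.

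[5] A. Beskos, F. J. Pinski, J. M. Sanz-Serna and A. M. Stuart. Hybrid Monte Carlo on Hilbert spaces. *Stochastic Process. Appl.* 121, 2011.

[6] N. Bou-Rabee. Breaking resonance: square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo. arXiv:2611.32322, 2026.

[7] N. Bou-Rabee and A. Eberle. Two-scale coupling for preconditioned Hamiltonian Monte Carlo in infinite dimensions. *Stoch. PDE Anal. Comput.* 9, 2021.

[8] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.

[9] Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. *Proc. FOCS*, 2022.

[10] J. Dolbeault, C. Mouhot and C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. *Trans. Amer. Math. Soc.* 367, 2015.

[11] A. Eberle. Error bounds for Metropolis–Hastings algorithms applied to perturbations of Gaussian measures in high dimensions. *Ann. Appl. Probab.* 24, 2014.

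[12] V. Gelfreich and A. Vieiro. Interpolating vector fields for near identity maps and averaging, arXiv:1711.01983; and On exponentially accurate approximation of a near the identity map by an autonomous flow, arXiv:2411.03188.

[13] N. E. Glatt-Holtz, J. A. Krometis and C. F. Mondaini. On the accept-reject mechanism for Metropolis–Hastings algorithms. *Ann. Appl. Probab.* 33, 2023.

[14] N. E. Glatt-Holtz and C. F. Mondaini. Mixing rates for Hamiltonian Monte Carlo algorithms in finite and infinite dimensions. *Stoch. PDE Anal. Comput.* 10, 2022.

[15] M. Hairer, A. M. Stuart and S. J. Vollmer. Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions. *Ann. Appl. Probab.* 24, 2014.

[16] Y. T. Lee, R. Shen and K. Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. arXiv:2106.05480, 2021.

[17] J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. *Ann. Appl. Probab.* 32, 2022.

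[18] P. B. Mackenzie. An improved hybrid Monte Carlo method. *Phys. Lett. B* 226, 1989.

[19] S. Oberdörster. High-probability uniform mixing via Dobrushin contraction and accelerated Hamiltonian Monte Carlo. arXiv:2611.21305, 2026.

[20] J. Pidstrigach. Convergence of preconditioned Hamiltonian Monte Carlo on Hilbert spaces. arXiv:2011.08578, 2020.

[21] M. Röckner and F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.* 185, 2001.

[22] B. Simon. *Functional Integration and Quantum Physics*. Academic Press, 1979.

[23] R. D. Skeel and D. J. Hardy. Practical construction of modified Hamiltonians. *SIAM J. Sci. Comput.* 23, 2001.

[24] N. Wielens. The essential self-adjointness of generalized Schrödinger operators. *J. Funct. Anal.* 61, 1985.

[25] B. Zegarlinski. The strong decay to equilibrium for the stochastic dynamics of unbounded spin systems on a lattice. *Comm. Math. Phys.* 175, 1996.
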